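\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Pr}{\mathrm{pr}}

\title{A Short Proof of Bayes Consistency for\\ Sparse Functional Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse functional linear discriminant analysis classifies a curve by its projection on a function estimated with an $L^1$ penalty and a roughness penalty. The main theorem of Park, Ahn and Jeon states that, for Gaussian curves, the misclassification probability of this rule converges to the Bayes error. We prove the theorem, under weaker assumptions, by bounding the penalized criterion from below in terms of Fisher's ratio. One inequality covers the population and the sample model, whether the Bayes error is positive or zero, and whether or not an optimal discriminant function exists. The proof uses neither optimality conditions nor convergence of the estimated function. We also show by an example that the weak convergence on which the original argument is based can fail, and we give conditions under which it holds.
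\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a random curve $X$ on a compact interval belongs to one of two classes, with mean difference $\delta$ and common covariance operator $\Gamma$. A linear classifier reduces $X$ to the score $\langle X,\beta\rangle=\int X\beta$ and chooses the class whose mean score is nearer. For Gaussian curves, its error is a decreasing function of Fisher's ratio
\[
\rho(\beta)=\frac{|\langle\delta,\beta\rangle|}{\langle\Gamma\beta,\beta\rangle^{1/2}}\,.
\]
The supremum of $\rho$ need not be attained. It may also be infinite, which is the perfect classification phenomenon of \citet{DH2012} and \citet{BCT2018}.

\citet{KS2019} recast the maximization of $\rho$ as the minimization of a quadratic function. They prove that conjugate gradient, principal component and ridge regularization all reach the optimal error in the limit. \citet{PAJ2022} penalize the same quadratic by $\lambda\|\beta\|_1+(\eta/2)\|\beta'\|_2^2$, so that the estimate is smooth and can vanish on subintervals. Their Propositions~4 and~6 give convergence to the Bayes error in the population and in the sample model. The route indicated in their text is to study first the limit of the regularized function, in their Propositions~3 and~5, and to pass from there to the error. For a differential penalty on a manifold, \citet{LZR2021} obtain rates for the prediction risk, assuming that a smooth optimal function exists and that an effective dimension is suitably bounded.

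The devices that we use come from earlier work. Comparing a minimizer with a fixed competitor is the usual way to prove risk bounds without estimating a coefficient; see \citet{GR2004} and, for an $L^1$ penalty in functional regression, \citet{KM2014}. The link between quadratic loss and Fisher's ratio is classical, and underlies the method of \citet{MZY2012}. The idea of dominating the sampling error uniformly by the variance plus a roughness penalty, when the covariance is nondegenerate on the null space of the penalty, is due to \citet{LMS1993} in canonical correlation analysis.

In this work we combine these devices into a direct proof of the theorem of \citet{PAJ2022}. Let $J_n$ be the penalized criterion and $\eps_n$ the uniform error of the estimated mean difference and covariance. Once $\eps_n$ is small compared with $\eta$,
\[
J_n(\beta)\ \ge\ -\frac{\rho(\beta)^2}{2-\eta}-\eps_n\qquad\mbox{for every }\beta\,.
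\]
On the other hand, fixed smooth functions make $J_n$ asymptotically as close as we please to $-\sup\rho^2/2$. The minimizer must therefore have a nearly maximal ratio. There is no division into cases, and the $L^1$ penalty enters the comparison only through being non-negative. The theorem is Proposition~\ref{prop:sample} below, and its complete proof is in Appendix~\ref{app:main}. Section~\ref{sec:example} shows that avoiding the limit of the regularized function matters, because the weak convergence asserted by \citet{PAJ2022} is false in general.

All references to \citet{PAJ2022} are to the arXiv version of December 2020. Its proofs are in a supplement that was not available to us, so our comparison is with the route described in its main text. We know of no other proof of the theorem.

\section{Methodology}\label{sec:method}

\subsection{Framework and assumptions}

We take the interval to be $[0,1]$. An affine change of variable reduces any compact interval to this one, and only multiplies $\eta$ by a constant. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$ and $\|\cdot\|_p$ for the $L^p$ norm. The space $H^1$ consists of the absolutely continuous functions with derivative in $L^2$.

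\begin{assumption}\label{A:model}
The two classes have means $0$ and $\delta\ne0$ and a common covariance function $\gamma$. Both $\delta$ and $\gamma$ are continuous.
\end{assumption}

Let $\Gamma$ be the integral operator with kernel $\gamma$. The standard deviation of the score, $\sigma(\beta)=\langle\Gamma\beta,\beta\rangle^{1/2}$, is a seminorm on $L^2$. We write $1$ for the constant function.

\begin{assumption}\label{A:const}
The integral $\int X$ has positive variance within each class, that is, $\sigma(1)>0$.
\end{assumption}

This is weaker than the condition $\mathrm{Ker}(\Gamma)=\{0\}$, which \citet[\S2.4]{PAJ2022} impose before stating their convergence results. Remark~\ref{rem:const} shows that it cannot simply be omitted.

\subsection{The optimal error}

We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. Assign $X$ to the class whose mean score, $0$ or $\langle\delta,\beta\rangle$, is nearer to $\langle X,\beta\rangle$, breaking ties by a fair coin. An error occurs when the score moves more than half of the way towards the other mean. For Gaussian $X$ its probability is therefore
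\begin{equation}\label{e:err}
\err_X(\beta)=1-\Phi\{\rho(\beta)/2\}\,,
\end{equation}
where $\Phi$ is the standard normal distribution function.

Let $(\phi_j)$ be an orthonormal basis of $L^2$ with $\Gamma\phi_j=\theta_j\phi_j$, and define $D=\|\Gamma^{-1/2}\delta\|_2\in(0,\infty]$ by $D^2=\sum_j\langle\delta,\phi_j\rangle^2/\theta_j$. The quadratic loss
\[
\ell(\beta)=\tfrac12\sigma(\beta)^2-\langle\delta,\beta\rangle
\]
satisfies
\begin{equation}\label{e:inf}
\inf_{c\in\mathbb R}\ell(c\beta)=-\tfrac12\rho(\beta)^2\,,\qquad
\inf_{H^1}\ell=\inf_{L^2}\ell=-\tfrac12D^2\,.
\end{equation}
The first identity is the minimization of a quadratic in $c$. The infimum over $L^2$ is found by minimizing separately in each coordinate $\langle\beta,\phi_j\rangle$, taking finitely many coordinates at a time. The infimum over $H^1$ is the same, because $\ell$ is continuous on $L^2$ and $H^1$ is dense.

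It follows from (\ref{e:inf}) that $\sup\rho=D$, so the optimal error is $1-\Phi(D/2)$. This is the Bayes error for equally probable classes \citep{BCT2018}.

\subsection{The regularized solution}

Let $\delta_n$ and $\gamma_n$ be estimators of $\delta$ and $\gamma$, and let $\Gamma_n$ be the operator with kernel $\gamma_n$. We may take $\gamma_n$ to be symmetric, and we do not need it to be non-negative definite. Put
\[
\eps_n=\max(\|\gamma_n-\gamma\|_\infty,\|\delta_n-\delta\|_\infty)\,,\qquad
\ell_n(\beta)=\tfrac12\langle\Gamma_n\beta,\beta\rangle-\langle\delta_n,\beta\rangle\,.
\]
For $\lambda\ge0$ and $\eta>0$, the estimator $\hat\beta$ of \citet{PAJ2022} minimizes
\[
J_n(\beta)=\ell_n(\beta)+\lambda\|\beta\|_1+\frac\eta2\|\beta'\|_2^2
\]
over $H^1$. The following deterministic statement contains the whole argument.

\begin{proposition}\label{prop:key}
Under Assumptions~\ref{A:model} and~\ref{A:const} there is a constant $C$, depending only on $\gamma$, with the following property. If $4C\eps_n\le\eta\le1$, then $J_n$ has a unique minimizer $\hat\beta$ in $H^1$, and
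\begin{equation}\label{e:key}
(2-\eta)\{-J_n(v)-\eps_n\}\ \le\ \rho(\hat\beta)^2\ \le\ D^2\qquad\mbox{for every }v\in H^1 .
\end{equation}
\end{proposition}

\subsection{Misclassification in the population model}

The population model is the case $\delta_n=\delta$ and $\gamma_n=\gamma$, in which $\eps_n=0$. We then write $J$ for the criterion and $\tilde\beta$ for its minimizer.

\begin{proposition}\label{prop:pop}
Under Assumptions~\ref{A:model} and~\ref{A:const}, $\rho(\tilde\beta)\to D$ as $\lambda$ and $\eta$ tend to zero in any manner. If $X$ is Gaussian, then $\err_X(\tilde\beta)\to1-\Phi(\|\Gamma^{-1/2}\delta\|_2/2)$.
\end{proposition}

\subsection{Misclassification in the sample model}

With estimated parameters, the roughness penalty has to dominate the estimation error.

\begin{assumption}\label{A:tune}
The tuning parameters $\lambda=\lambda_n$ and $\eta=\eta_n$ tend to zero, and $\eps_n/\eta_n\to0$ in probability.
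\end{assumption}

\citet{PAJ2022} assume that the errors of $\gamma_n$ and $\delta_n$ are $O_p(a_n)$ and $O_p(b_n)$, with $a_n/\eta_n\to0$ and $b_n/\eta_n\to0$, so their conditions imply Assumption~\ref{A:tune}. We do not need their further condition $\lambda_n=O(\eta_n)$, nor their fourth moment condition.

\begin{proposition}[Main theorem]\label{prop:sample}
Under Assumptions~\ref{A:model}--\ref{A:tune}, the minimizer $\hat\beta$ exists and is unique with probability tending to one, and $\rho(\hat\beta)\to D$ in probability. If $X$ is Gaussian, then
\[
\err_X(\hat\beta)\ \to\ 1-\Phi(\|\Gamma^{-1/2}\delta\|_2/2)
\]
in probability. The limit is zero when $\|\Gamma^{-1/2}\delta\|_2=\infty$.
\end{proposition}

Proposition~6 of \citet{PAJ2022} prints $\Gamma^{-1}$ in place of $\Gamma^{-1/2}$. This is a misprint, since their abstract and their Proposition~4 both identify the limit as the Bayes error.

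\begin{remark}\label{rem:const}
Without Assumption~\ref{A:const} the estimator need not exist. Suppose that $\sigma(1)=0$, so that $\Gamma1=0$. Take $\gamma_n=\gamma$ and $\delta_n=\delta\pm\eta_n^2$, with the sign chosen to make $|\int\delta_n|\ge\eta_n^2$, and take $\lambda_n=\eta_n^3$. On constants, $J_n(c)=-c\int\delta_n+\lambda_n|c|$, which is unbounded below when $\eta_n<1$.

The natural instance of $\sigma(1)=0$ is that of curves normalized to have integral zero. If $\Gamma1=\Gamma_n1=0$ and $\int\delta=\int\delta_n=0$, then (\ref{e:key}) and the limits above still hold for any minimizer. Indeed, $\ell_n-\ell$ is then unchanged by adding a constant to $\beta$. Applying (\ref{e:noise}) below to $\beta-\beta(0)$ gives (\ref{e:lower}) with $C=1$.
\end{remark}

\subsection{Implications for the discriminant function}

Nothing in this subsection or in Section~\ref{sec:example} is needed for the main theorem. The same lower bound on $J_n$ does, however, describe the behaviour of $\hat\beta$ itself. The population model is again included as the case $\eps_n=0$.

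\begin{proposition}\label{prop:coef}
Under Assumptions~\ref{A:model}--\ref{A:tune}, the following limits hold in probability.
\begin{enumerate}
\item[(i)] If $\Gamma\beta=\delta$ has no solution in $L^2$, then $\|\hat\beta\|_2\to\infty$.
\item[(ii)] If $\Gamma\beta_0=\delta$ with $\beta_0\in L^2$, then $\sigma(\hat\beta-\beta_0)\to0$. Hence $\langle\hat\beta,u\rangle\to\langle\beta_0,u\rangle$ for every $u$ in the range of $\Gamma^{1/2}$.
\item[(iii)] If, in addition to the hypothesis of (ii), $\beta_0\in H^1$, $\mathrm{Ker}(\Gamma)=\{0\}$ and $\lambda_n=O(\eta_n)$, then $\|\hat\beta-\beta_0\|_\infty\to0$.
\end{enumerate}
\end{proposition}

Since $\|\beta\|_2\le\|\beta\|_1+\|\beta'\|_2$, part (i) gives the divergence statements in Propositions~3 and~5 of \citet{PAJ2022}. Those propositions also assert that $\langle\hat\beta,u\rangle\to\langle\beta_0,u\rangle$ for all $u\in L^2$ whenever $\beta_0\in L^2$. Parts (ii) and (iii) prove this under a restriction on $u$ or on $\beta_0$. The next section shows that some restriction is necessary.

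\section{An example}\label{sec:example}

When $\beta_0\notin H^1$, the roughness penalty is called oversmoothing in the literature on inverse problems. Convergence results there use conditions that link the operator to the penalty \citep[e.g.,][]{HP2020}. No such link is assumed here, so the penalty can replace a rapid oscillation of $\beta_0$ by a much larger slow one that gives nearly the same score.

Consider the orthonormal basis $\psi_0=1$, $\psi_k(t)=2^{1/2}\cos(\pi kt)$ for $k\ge1$. Put $Q=\{2j^6:j\ge1\}$ and $w_j=\psi_{2j^6}+j^{-5}\psi_{2j-1}$. Take Gaussian classes with
\begin{gather*}
\gamma(s,t)=\sum_{j\ge1}j^{-2}w_j(s)w_j(t)+\sum_{k\ge0,\ k\notin Q}(k+1)^{-12}\psi_k(s)\psi_k(t)\,,\\
\beta_0=\sum_{j\ge1}j^{-2}\psi_{2j^6}\,,\qquad \delta=\Gamma\beta_0=\sum_{j\ge1}j^{-4}w_j\,.
\end{gather*}
The series converge uniformly, so $\gamma$, $\beta_0$ and $\delta$ are continuous. If $\sigma(\beta)=0$, then the coefficients of $\beta$ vanish outside $Q$ by the second sum in $\gamma$, and then on $Q$ by the first. Thus $\mathrm{Ker}(\Gamma)=\{0\}$.

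\begin{proposition}\label{prop:example}
In this model let $u(t)=1-2t$ and $\eta_n=\pi^{-2}n^{-14}$. There are $\lambda_n\in(0,\eta_n]$ for which the population minimizers satisfy $\langle\tilde\beta_n,u\rangle\to\infty$, whereas $\langle\beta_0,u\rangle=0$.
\end{proposition}

With $\gamma_n=\gamma$, $\delta_n=\delta$ and $a_n=b_n=\eta_n^2$, all the assumptions of \citet{PAJ2022} hold. The first assertions of their Propositions~3 and~5 are therefore false as stated. By Proposition~\ref{prop:pop}, the misclassification probability along this same sequence still converges to the Bayes error.

\appendix
\section{Proofs}

\subsection{Proof of the main theorem}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
For $\beta\in H^1$ put $g=\beta-\beta(0)$, so that $\|g\|_\infty\le\|\beta'\|_2$. The triangle inequality for $\sigma$ gives
\[
|\beta(0)|\,\sigma(1)\le\sigma(\beta)+\sigma(g)\le\sigma(\beta)+\|\gamma\|_\infty^{1/2}\|\beta'\|_2\,.
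\]
Since $\sigma(1)>0$, there is a constant $C$, depending only on $\gamma$, such that
\begin{equation}\label{e:poincare}
\|\beta\|_1^2\le\|\beta\|_\infty^2\le C\{\sigma(\beta)^2+\|\beta'\|_2^2\}\,.
\end{equation}
By the definition of $\eps_n$,
\begin{equation}\label{e:noise}
|\ell_n(\beta)-\ell(\beta)|\le\eps_n\big(\tfrac12\|\beta\|_1^2+\|\beta\|_1\big)\le\eps_n(1+\|\beta\|_1^2)\,.
\end{equation}
Combine (\ref{e:poincare}) and (\ref{e:noise}), use $C\eps_n\le\eta/4$, and discard the $L^1$ penalty. This gives
\begin{equation}\label{e:lower}
J_n(\beta)\ \ge\ \frac{2-\eta}4\,\sigma(\beta)^2-\langle\delta,\beta\rangle+\frac\eta4\|\beta'\|_2^2-\eps_n
\ \ge\ -\frac{\rho(\beta)^2}{2-\eta}-\eps_n\,,
\end{equation}
where the last step completes the square. Taking $\beta=\hat\beta$ and using $J_n(\hat\beta)\le J_n(v)$ proves the lower bound in (\ref{e:key}). The upper bound follows from (\ref{e:inf}).

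It remains to check that $\hat\beta$ exists and is unique. By (\ref{e:poincare}) and $4C\eps_n\le\eta\le1$,
\[
\langle\Gamma_n\beta,\beta\rangle+\eta\|\beta'\|_2^2\ \ge\ \sigma(\beta)^2+\eta\|\beta'\|_2^2-\eps_n\|\beta\|_1^2\ \ge\ \frac{3\eta}4\{\sigma(\beta)^2+\|\beta'\|_2^2\}\,.
\]
By (\ref{e:poincare}) again, the right side is at least a positive multiple of the squared $H^1$ norm. The other terms of $J_n$ are convex and grow at most linearly. So $J_n$ is continuous and strictly convex on the Hilbert space $H^1$, and tends to infinity with the norm. Any such function has exactly one minimizer \citep[Corollary~3.23]{Brezis2011}.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:pop} and~\ref{prop:sample}]
The condition $4C\eps_n\le\eta_n\le1$ holds with probability tending to one. Given $0<r<D$, use (\ref{e:inf}) to fix $v\in H^1$ with $-2\ell(v)>r^2$. By (\ref{e:noise}), $J_n(v)\to\ell(v)$ in probability, so the left side of (\ref{e:key}) converges in probability to $-2\ell(v)$. Hence $\Pr\{r<\rho(\hat\beta)\le D\}\to1$. As $r$ was arbitrary, $\rho(\hat\beta)\to D$ in probability, and (\ref{e:err}) gives the limit of the error. The population model is the deterministic case $\eps_n=0$, along an arbitrary sequence $(\lambda_n,\eta_n)\to(0,0)$.
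\end{proof}

\subsection{Proofs for the discriminant function}

\begin{proof}[Proof of Proposition~\ref{prop:coef}]
Comparison with a fixed $v$, as above, shows that
\begin{equation}\label{e:value}
\Pr\{J_n(\hat\beta)<\kappa\}\to1\qquad\mbox{for every }\kappa>-D^2/2\,.
\end{equation}

(i) The continuous convex function $\ell$ attains its minimum $m$ on the weakly compact ball $\|\beta\|_2\le M$. We have $m>-D^2/2$, since otherwise $\ell$ would have a global minimizer, and this would solve $\Gamma\beta=\delta$. By (\ref{e:noise}), $J_n\ge m-\eps_n(1+M^2)$ on the ball. Taking $-D^2/2<\kappa<m$ in (\ref{e:value}) gives $\Pr(\|\hat\beta\|_2\le M)\to0$.

(ii) Here $D=\sigma(\beta_0)$ and $2\ell(\beta)=\sigma(\beta-\beta_0)^2-D^2$. Also $\sigma(\beta)^2\le2\sigma(\beta-\beta_0)^2+2D^2$. The first inequality in (\ref{e:lower}) therefore gives
\begin{equation}\label{e:coef}
\frac{1-\eta_n}2\,\sigma(\hat\beta-\beta_0)^2+\frac{\eta_n}4\|\hat\beta'\|_2^2\ \le\ J_n(\hat\beta)+\frac{1+\eta_n}2D^2+\eps_n\,,
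\end{equation}
and (\ref{e:value}) shows that $\sigma(\hat\beta-\beta_0)\to0$ in probability. If $u=\Gamma^{1/2}h$, then $|\langle\hat\beta-\beta_0,u\rangle|\le\sigma(\hat\beta-\beta_0)\|h\|_2$.

(iii) Now $J_n(\hat\beta)\le J_n(\beta_0)=-D^2/2+O_p(\eta_n)$, so (\ref{e:coef}) gives $\|\hat\beta'\|_2=O_p(1)$. By (\ref{e:poincare}) and the Arzel\`a--Ascoli theorem, for large $n$ the difference $\hat\beta-\beta_0$ lies in a fixed compact subset of $C[0,1]$ with probability as close to one as we wish. On this set $\sigma$ is continuous and vanishes only at zero. It is therefore bounded away from zero outside each uniform neighbourhood of zero, and the claim follows from (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $J^*$ be the population criterion with $\lambda=0$ and $\eta=\eta_n$, and let $\beta_n^*$ be its minimizer. For $\beta\in H^1$,
\[
2J^*(\beta)+D^2=\sigma(\beta-\beta_0)^2+n^{-14}\sum_kk^2\langle\beta,\psi_k\rangle^2\,.
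\]
The coordinates $x=\langle\beta,\psi_{2j-1}\rangle$ and $y=\langle\beta,\psi_{2j^6}\rangle$ enter this expression only through
\[
j^{-2}(y+j^{-5}x-j^{-2})^2+A_jx^2+B_jy^2\,,
\]
where $A_j=(2j)^{-12}+n^{-14}(2j-1)^2$ and $B_j=4n^{-14}j^{12}$. Minimizing in $(x,y)$ gives
\[
\langle\beta_n^*,\psi_{2j-1}\rangle=\frac{j^{-7}}{j^2A_j+A_j/B_j+j^{-10}}>0\,.
\]
For $j=n$ we have $A_n\le5n^{-12}$ and $B_n=4n^{-2}$, so this coefficient is at least $n^3/8$. Now $\langle u,\psi_k\rangle$ is $2^{5/2}/(\pi k)^2$ for odd $k$ and zero for even $k$. Hence $\langle\beta_0,u\rangle=0$, while
\[
\langle\beta_n^*,u\rangle\ \ge\ \frac{2^{5/2}}{4\pi^2n^2}\cdot\frac{n^3}8\ \ge\ \frac n{60}\,.
\]

To restore the $L^1$ penalty, put $h=\tilde\beta_n-\beta_n^*$. Since $J^*$ is quadratic with minimizer $\beta_n^*$, and $J^*(\tilde\beta_n)\le J(\tilde\beta_n)\le J(\beta_n^*)$,
\[
\tfrac12\{\sigma(h)^2+\eta_n\|h'\|_2^2\}=J^*(\tilde\beta_n)-J^*(\beta_n^*)\le\lambda_n\|\beta_n^*\|_1\,.
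\]
By (\ref{e:poincare}), we can choose $\lambda_n\in(0,\eta_n]$ so small that $\|h\|_\infty\le1$. Then $\langle\tilde\beta_n,u\rangle\ge n/60-1$.
\end{proof}

\end{document}
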